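# A THRESHOLD FOR THE GROWTH OF THE VERTEX SETS IN AN OUTER APPROXIMATION METHOD FOR BOX CONSTRAINED DC PROGRAMS WITH A QUADRATIC CONVEX PART

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We count the vertices generated by the outer approximation method of Yamada, Tokushige, Tanaka and Tanino. A function $F$ with $M$-Lipschitz gradient is written as $\frac{\rho}{2}\|x\|^2-g(x)$, where $\rho\ge M$, and is minimized over a box in $\mathbb{R}^n$. Suppose that each cut is taken directly above the selected vertex, or is determined by a sufficiently high interior point. If $\rho>2M$, then $k$ iterations generate at most $Ck$ vertices in total, where $C$ depends only on $n$ and $M/\rho$. If $\rho<2M$ and $n\ge3$, then there are a box and a quadratic $F$ for which the $k$-th polytope has $\Theta(k^{\lfloor (n+1)/2\rfloor})$ vertices, the largest order possible. For an arbitrary fixed interior point, the bound for $\rho>2M$ holds up to a factor polylogarithmic in the tolerance. We also show, for compact convex feasible sets and smooth strongly convex components, that each cut changes boundedly many vertices if all optimal solutions are interior.

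**KEYWORDS:** Global optimization; Dc decomposition; Outer approximation method; Number of vertices; Voronoi diagram.

## 1. INTRODUCTION

Outer approximation methods minimize a dc function $f-g$ by enclosing the epigraph of $f$ in polytopes $P_1\supset P_2\supset\cdots$ in $\mathbb{R}^{n+1}$ and minimizing $t-g(x)$ over their vertices. Yamada, Tokushige, Tanaka and Tanino [15] modified a method of Tuy [14] and combined it with a procedure that updates the vertex set along edges. Their experiments show where the cost lies: for $n=8$, an average run has about 243 iterations and ends with about 540,000 vertices. By McMullen's upper bound theorem [10], $P_k$ has $O(k^{\lfloor(n+1)/2\rfloor})$ vertices. Pirani and Ulus [13] and Pirani [12] have estimated the number of cuts of closely related methods, but not the number of vertices. Earlier methods of the same kind appear in Breiman and Cutler [5] and Blanquero and Carrizosa [3].

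In this paper, we ask whether the choice of the dc decomposition can keep the vertex sets small. Adding one convex function to both $f$ and $g$ weakens the lower bound given by any fixed set of cut points, so tight decompositions are usually preferred (Bomze and Locatelli [4], Pirani [12, Theorem 9.1]). We show that the number of vertices can favor a looser one.

Let the objective function have an $M$-Lipschitz gradient, let the feasible set be a box, and let $f(x)=\frac\rho2\|x\|^2$. Every $\rho\ge M$ gives a dc decomposition. We mainly consider *steep* cuts, defined in Section 3. They include the cuts of [13], and those of [15] when the interior point is high enough. For steep cuts, the worst-case order of the number of vertices drops from $k^{\lfloor(n+1)/2\rfloor}$ to $k$ as $\rho$ passes $2M$ (Theorems 4.3 and 5.5). Moreover, for $\rho>2M$, the number of all generated vertices is at most a constant times the least number of tangent cuts that certify the required accuracy (Theorem 4.4).

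For this $f$, the lower faces of $P_k$ project onto a Voronoi diagram, and we use several ideas from computational geometry. Voronoi diagrams of maximal order are classical (Klee [9]), and so is the use of points on skew lines (see Erickson [6]). Our task in Section 5 is to make the algorithm itself choose such points, for $\rho$ arbitrarily close to $2M$. Packing arguments give linear bounds for well-spaced points (Miller, Talmor, Teng and Walkington [11], Hudson, Miller and Phillips [8]) and for uniform samples of polyhedral surfaces in $\mathbb{R}^3$ (Attali and Boissonnat [1]). Section 6 adapts the argument for well-spaced points. In Section 4 the cut points need be neither well spaced nor uniform, because they may accumulate on faces of the box of any dimension.

The paper is arranged as follows. Section 2 states the problem, and Section 3 describes the algorithm and its basic properties. Section 4 treats $\rho>2M$, and Section 5 treats $\rho<2M$. Section 6 considers general dc problems with interior optimal solutions.

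We use the following notation. The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$, and $|x|_1:=\sum_l|x_l|$. The vertex set of a polytope $P$ is $V(P)$, and the cardinality of a finite set $S$ is $|S|$. We write $\partial_lF$ for the $l$-th partial derivative. For a face $G$ of a box, $\pi_G$ is the orthogonal projection of the box onto $G$. It replaces the coordinates that are fixed on $G$ by their values on $G$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. BOX CONSTRAINED DC PROGRAMMING PROBLEM

We consider the problem

$$(\mathrm{DC})\quad\begin{cases}\text{minimize} & F(x)=f(x)-g(x)\\ \text{subject to} & x\in X,\end{cases}$$

and denote its optimal value by $F^*$. In Sections 3–5 we assume the following.

**(A1):** $X=\prod_{l=1}^n[a_l,b_l]$ with $a_l<b_l$. Its diameter is denoted by $\Delta$.

**(A2):** $F:\mathbb{R}^n\to\mathbb{R}$ is differentiable and $\nabla F$ is $M$-Lipschitz on $\mathbb{R}^n$.

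**(A3):** $f(x)=\frac\rho2\|x\|^2$ and $g=f-F$, where $\rho>0$ and $\rho\ge M$.

By (A2) and (A3), $g$ is convex. We fix $\tilde t\ge\max_Xf$ and put $D:=\{(x,t):x\in X,\ f(x)\le t\le\tilde t\}$.

## 3. OUTER APPROXIMATION ALGORITHM

Given points $z^0,z^1,\ldots\in X$, let

$$\ell_i(x):=f(x)-\frac\rho2\|x-z^i\|^2,\qquad d_k(x):=\min_{0\le i<k}\|x-z^i\|.$$

Thus $\ell_i$ is the affine function tangent to $f$ at $z^i$. The following is Algorithm IOA of [15], started from the constraints of the box and one tangent cut. The rule for choosing the cut point is left open.

**Algorithm IOA**

**Step 0:** Choose $z^0\in X$ and $\tau\ge0$. Set $x^0:=z^0$, $P_1:=\{(x,t):x\in X,\ \ell_0(x)\le t\le\tilde t\}$ and $k:=1$.

**Step 1:** Let $(x^k,t_k)$ minimize $t-g(x)$ over $V(P_k)$, with ties broken arbitrarily. Set $L_k:=t_k-g(x^k)$.

**Step 2:** If $f(x^k)-t_k\le\tau$ or $\min_{i<k}F(x^i)-L_k\le\tau$, then stop.

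**Step 3:** Choose a cut point $z^k\in X$ and set $P_{k+1}:=P_k\cap\{(x,t):t\ge\ell_k(x)\}$. Increase $k$ by one and return to Step 1.

We consider two rules in Step 3.

- **Radial cuts** are those of [15]. A point $(\bar y,\bar t)\in\operatorname{int}D$ is fixed, and $(z^k,f(z^k))$ is the boundary point of $D$ between $(x^k,t_k)$ and $(\bar y,\bar t)$. We put $h:=\bar t-f(\bar y)>0$.
- **Steep cuts** are any cuts satisfying $\rho\Delta\|z^k-x^k\|\le\tau$.

The choice $z^k=x^k$, used in [13, Algorithm 3], is steep. By Lemma 3.2 below, radial cuts are steep if $\tau>0$ and $h\ge\rho^2\Delta^4/(2\tau)$. Such an interior point is admissible in [15], where $\tilde t$ can be made arbitrarily large.

We are interested in the number of vertices generated up to iteration $k$, namely

$$\nu_k:=|V(P_1)\cup\cdots\cup V(P_k)|.$$

Dividing $f$, $g$, $t$ and $\tau$ by $\rho$ does not affect the run. **In all lemmas and proofs of Sections 3–5 we therefore take $\rho=1$**, so that $\nabla F$ is $\kappa$-Lipschitz with $\kappa:=M/\rho$.

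An index $i\ge1$ at which Step 3 is executed is called a *cut index*, and $r_i:=d_i(x^i)\le\Delta$ is its *radius*. Since $t-g(x)$ is concave, $L_k$ is its minimum over $P_k$. Hence $x^k$ minimizes $F-\frac12d_k^2$ over $X$, the minimum is $L_k$, and $L_1\le L_2\le\cdots\le F^*$. In particular, for $y\in X$ and every cut index $i$,

$$d_k(y)^2\le2(F(y)-L_k),\qquad r_i^2=2(F(x^i)-L_i)>2\tau.\tag{3.1}$$

If the algorithm stops at iteration $k$, then $L_k\ge F^*-\tau$. We also use the elementary inequality

$$\big|\,\|x-x^i\|^2-\|x-z^i\|^2\,\big|\le2\Delta\|z^i-x^i\|\qquad(x\in X).\tag{3.2}$$

**Lemma 3.1.** (i) *Let $i$ be a cut index. If $x^i_l>a_l$, then $\partial_lF(x^i)\le r_i$. If $x^i_l<b_l$, then $\partial_lF(x^i)\ge-r_i$.*

(ii) *For every face $G$ of $X$ and every $x\in X$,*
$$d_k(x)^2\le\|x-\pi_Gx\|^2+d_k(\pi_Gx)^2.$$

*Proof.* (i) The function $d_i$ is 1-Lipschitz. For $y\in X$, the minimality of $x^i$ gives
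$$F(y)-F(x^i)\ge\tfrac12\big(d_i(y)^2-r_i^2\big)\ge r_i\big(d_i(y)-r_i\big)\ge-r_i\|y-x^i\|.$$
Let $y$ tend to $x^i$ along the $l$-th coordinate direction.

(ii) Put $y:=\pi_Gx$. Since $X$ is a box, $\langle x-y,z-y\rangle\ge0$ for every $z\in X$. Hence $\|x-z\|^2\le\|x-y\|^2+\|y-z\|^2$. Take for $z$ a point among $z^0,\ldots,z^{k-1}$ nearest to $y$. □

**Lemma 3.2.** *Put $\beta:=2$ for steep cuts and $\beta:=2+\Delta^2/h$ for radial cuts. Then every cut index $j$ satisfies*

$$\Delta\|z^j-x^j\|\le\beta r_j^2,\qquad\|z^j-z^i\|\ge r_j/\beta\quad(i<j).\tag{3.3}$$

*Radial cuts are steep if $\tau>0$ and $h\ge\Delta^4/(2\tau)$.*

*Proof.* For steep cuts and any two cut indices $i,j$, (3.1) gives

$$\|z^j-x^j\|\le\frac\tau\Delta\le\frac{r_i^2}{2\Delta}\le\frac{r_i}2.\tag{3.4}$$

Taking $i=j$ and using $d_j(x^j)=r_j$, we obtain (3.3).

For radial cuts, write $(z^j,f(z^j))=(1-\theta)(x^j,t_j)+\theta(\bar y,\bar t)$, and put $\gamma:=f(x^j)-t_j=r_j^2/2$. Expanding $f(z^j)$ gives
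$$\gamma=\theta\big(\gamma+h+\tfrac12(1-\theta)\|x^j-\bar y\|^2\big).$$
Hence $\gamma/(h+\Delta^2)\le\theta\le\gamma/h$. The upper estimate yields $\Delta\|z^j-x^j\|\le\Delta^2r_j^2/(2h)$, which proves the first inequality and the last assertion. For $i<j$ we have $t_j\ge\ell_i(x^j)$ and $\bar t\ge\ell_i(\bar y)+h$. Therefore
$$\tfrac12\|z^j-z^i\|^2=f(z^j)-\ell_i(z^j)\ge\theta h\ge\frac{r_j^2}{2(1+\Delta^2/h)}.$$
This proves the second inequality. □

By (3.3), cut points whose radii are at least $s$ have mutual distances at least $s/\beta$. Comparing volumes, we obtain the following packing property.

**(P):** A ball of radius $As$ contains at most $(1+2\beta A)^n$ cut points $z^j$ with $r_j\ge s$.

In particular, the algorithm stops if $\tau>0$.

We say that $i<k$ is *active at $x\in X$ in $P_k$* if $\|x-z^i\|=d_k(x)$.

**Lemma 3.3.** *Let a cut index $i$ be active at $x$ in $P_k$, let $G$ be a face of $X$ containing $x^i$, and put $y:=\pi_Gx$. Then*
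$$\|y-x^i\|^2\le(1+2\beta)r_i^2+2\big(F(y)-F(x^i)\big).$$

*Proof.* By (3.2), (3.3) and Lemma 3.1 (ii),
$$\|x-y\|^2+\|y-x^i\|^2=\|x-x^i\|^2\le d_k(x)^2+2\beta r_i^2\le\|x-y\|^2+d_k(y)^2+2\beta r_i^2.$$
Since $L_k\ge L_i$, (3.1) gives $d_k(y)^2\le r_i^2+2(F(y)-F(x^i))$. □

## 4. LINEAR GROWTH OF THE VERTEX SETS FOR $\rho>2M$

Two distinct cut indices are called *neighbors* if they are active at a common point in some $P_k$ of the run. For a cut index $i$, let $\mathcal N_i$ be the set of its neighbors $j$ with $r_j\ge r_i$. We shall charge each vertex to an active index of least radius, so the main task is to estimate $|\mathcal N_i|$. The threshold $\kappa=1/2$ comes from the next lemma.

**Lemma 4.1.** *Let $\kappa<1/2$. There is a constant $K$, depending only on $n$, $\kappa$ and $\beta$, such that all neighbors $i,j$ satisfy*
$$\|z^i-z^j\|\le K\max\{r_i,r_j\}.$$

*Proof.* Let $i$ and $j$ be active at $x$, and let $G$ be the smallest face of $X$ containing $x^i$ and $x^j$. Put
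$$r:=\max\{r_i,r_j\},\quad y:=\pi_Gx,\quad w:=y-\frac{x^i+x^j}2,\quad e:=\frac{\|x^i-x^j\|}2,\quad R:=\sqrt{e^2+\|w\|^2}.$$
Then $R^2$ is the average of $\|y-x^i\|^2$ and $\|y-x^j\|^2$. By Lemma 3.3,

$$R^2\le(1+2\beta)r^2+2F(y)-F(x^i)-F(x^j).\tag{4.1}$$

Put $p:=\nabla F(x^i)$ and $p':=\nabla F(x^j)$. The point $y$ is the midpoint of $x^i+w$ and $x^j+w$, and $F+\frac\kappa2\|\cdot\|^2$ is convex. Using this fact and then (A2), we get

$$2F(y)\le F(x^i+w)+F(x^j+w)+\kappa e^2\le F(x^i)+F(x^j)+\langle p+p',w\rangle+\kappa R^2.\tag{4.2}$$

The vector $w$ vanishes in the coordinates fixed on $G$. In any other coordinate $l$, the numbers $x^i_l$ and $x^j_l$ are not both $a_l$ and not both $b_l$. Lemma 3.1 (i) then gives $\min\{p_l,p'_l\}\le r$ and $\max\{p_l,p'_l\}\ge-r$, that is,
$$|p_l+p_l'|\le|p_l-p_l'|+2r.$$
Since $\|p-p'\|\le2\kappa e$, it follows that

$$\langle p+p',w\rangle\le(2\kappa e+2\sqrt n\,r)\|w\|\le\kappa R^2+2\sqrt n\,rR.\tag{4.3}$$

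Combining (4.1)–(4.3), we obtain
$$(1-2\kappa)R^2\le(1+2\beta)r^2+2\sqrt n\,rR.$$
Hence $R\le(1+2\beta+2\sqrt n)r/(1-2\kappa)$. Finally, (3.3) and $r\le\Delta$ give $\|z^i-z^j\|\le2R+2\beta r$. □

**Lemma 4.2.** *Let $\kappa<1/2$. For steep cuts, $|\mathcal N_i|\le C$. For radial cuts and $\tau>0$, $|\mathcal N_i|\le C\log(2+\Delta^2/\tau)$. In both cases $C$ depends only on $n$, $\kappa$ and $\beta$.*

*Proof.* For $j\in\mathcal N_i$, put $s_j:=\|z^j-z^i\|$. By (3.3) and Lemma 4.1,
$$r_i/\beta\le s_j\le\Delta\qquad\text{and}\qquad r_j\ge s_j/K.$$
By (P), each interval $[s,2s]$ contains $s_j$ for at most $(1+4\beta K)^n$ indices $j$. Since $r_i^2>2\tau$, the assertion for radial cuts follows.

Now let the cuts be steep, so that $\beta=2$. Put $p:=\nabla F(x^i)$ and $A:=32\sqrt n$. By the preceding estimate, only boundedly many $j$ have $s_j$ in one of the intervals
$$[r_i/2,\ Ar_i],\qquad[\,|p_l|/4,\ A|p_l|\,]\quad(l=1,\ldots,n).$$
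Consider any other $j\in\mathcal N_i$, and write $s:=s_j$. Then $r_i<s/A$, and each $l$ satisfies either $|p_l|>4s$ or $|p_l|<s/A$. Put $J:=\{l:|p_l|>4s\}$. For $l\in J$, Lemma 3.1 (i) shows that $x^i_l=a_l$ if $p_l>0$, and $x^i_l=b_l$ if $p_l<0$.

Suppose first that $x^j_l\ne x^i_l$ for some $l\in J$. By (3.4), $\|x^j-x^i\|\le s+r_i\le2s$, so that $|\partial_lF(x^j)-p_l|\le s<|p_l|/4$. Applying Lemma 3.1 (i) to $j$, we get $r_j\ge\frac34|p_l|$. On the other hand, $\|z^j-z^i\|<|p_l|/4$. By (P), there are boundedly many such $j$ for each $l$.

It remains to exclude the case that $x^j_l=x^i_l$ for all $l\in J$. Let $G$ be the face obtained by fixing these coordinates, with $G=X$ if $J=\emptyset$. Let $i$ and $j$ be active at $x$, and put $y:=\pi_Gx$ and $R:=\|y-x^i\|$. The vector $y-x^i$ vanishes on $J$. Hence Lemma 3.3 and (A2) give
$$R^2\le5(s/A)^2+2\sqrt n\,(s/A)R+\kappa R^2.$$
Since $\kappa<1/2$, we obtain $R\le14\sqrt n\,s/A$. Both $x^i$ and $x^j$ lie in $G$, so (3.2) yields
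$$\|y-x^j\|^2-R^2=\|x-x^j\|^2-\|x-x^i\|^2\le4\tau\le2r_i^2.$$
Using (3.4) once more, we find
$$s\le\|x^i-x^j\|+r_i\le2R+3r_i\le31\sqrt n\,s/A<s,$$
a contradiction. □

**Theorem 4.3.** *Assume* (A1)–(A3) *and $\rho>2M$.*

(i) *For steep cuts and any $\tau\ge0$, we have $\nu_k\le Ck$ at every iteration $k$, where $C$ depends only on $n$ and $M/\rho$.*

(ii) *For radial cuts and any $\tau>0$, we have $\nu_k\le Ck\log^n(2+\rho\Delta^2/\tau)$ at every iteration $k$, where $C$ depends only on $n$, $M/\rho$ and $\rho\Delta^2/h$.*

*Proof.* Let $(x,t)$ be a vertex of one of $P_1,\ldots,P_k$. If $t=\tilde t$, or if $0$ is the only active index at $x$, then $x$ is a vertex of $X$. These cases give at most $2^{n+1}$ points.

Otherwise, let $i$ be an active cut index of least radius. All other active indices belong to $\mathcal N_i\cup\{0\}$. The vertex is determined by $n+1$ linearly independent constraints that hold with equality, and these can be chosen to include the $i$-th cut. The other $n$ are among the $2n$ constraints of the box and the cuts indexed by $\mathcal N_i\cup\{0\}$. Therefore
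$$\nu_k\le2^{n+1}+\sum_{i=1}^{k-1}\big(|\mathcal N_i|+2n+1\big)^n.$$
Both assertions now follow from Lemma 4.2. □

We next show that the larger value of $\rho$ costs at most a constant factor in the number of cuts. For $\sigma>M$ and $\tau>0$, let $N_\sigma(\tau)$ be the least cardinality of a set $S\subset X$ such that

$$F(x)-\frac\sigma2\operatorname{dist}(x,S)^2\ge F^*-\tau\qquad(x\in X).\tag{4.4}$$

This is the least number of tangent cuts at points of $X$ that prove the lower bound $F^*-\tau$ under the decomposition with parameter $\sigma$. Comparisons with smallest certificates are known in Lipschitz optimization [2].

**Theorem 4.4.** *Assume* (A1)–(A3), *$\rho>2M$, $\sigma>M$ and $\tau>0$. With steep cuts, the whole run has at most $CN_\sigma(\tau)$ iterations and generates at most $CN_\sigma(\tau)$ vertices. Here $C$ depends only on $n$, $M/\rho$, $\sigma/\rho$ and $\Delta/\min_l(b_l-a_l)$.*

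*Proof.* By Theorem 4.3, it suffices to count the cut indices. After normalization we have $\kappa<\sigma$. Hence there is $B\ge1$ with
$$\sqrt{\big(2+2B+\kappa B^2\big)/\sigma}+\sqrt{2/\sigma}+1\le B.$$
Let $S$ satisfy (4.4). Following Gonzalez [7], order it as $u^1,u^2,\ldots$ so that each point is farthest from the set of its predecessors. Let $e_j$ be this distance, with $e_1:=\infty$. The sequence $e_j$ is nonincreasing.

By (3.4), the points $x^i$ belonging to cut indices are distinct, so at most $2^n$ of them are vertices of $X$. By (P), boundedly many cut indices have $2Br_i>\min_l(b_l-a_l)$. For any other cut index $i$, choose $l$ with $a_l<x^i_l<b_l$, and choose $y\in X$ that differs from $x^i$ only in the $l$-th coordinate, by $\pm Br_i$. From (3.1) and Lemma 3.1 (i),
$$F(x^i)-F^*+\tau\le r_i^2,\qquad F(y)-F^*+\tau\le\big(1+B+\tfrac\kappa2B^2\big)r_i^2.$$
By (4.4) and the choice of $B$, the points of $S$ nearest to $x^i$ and to $y$ are at least $r_i$ apart. Both lie within $2Br_i$ of $x^i$.

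Every point of $S$ is within $r_i/3$ of the initial segment $\{u^j:e_j\ge r_i/3\}$. This segment therefore has two distinct members within $(2B+1)r_i$ of $x^i$. Assign $i$ to the later one, say $u^j$. Then
$$r_i/3\le e_j\le(4B+2)r_i,\qquad\|z^i-u^j\|\le(6B+6)e_j.$$
By (P), boundedly many indices are assigned to each point of $S$. □

A finished run with parameter $\sigma$ produces a set satisfying (4.4). Thus replacing a fixed $\sigma\in(M,2M]$ by $\rho=3M$ increases the number of iterations by at most a constant factor.

## 5. MAXIMAL GROWTH OF THE VERTEX SETS FOR $\rho<2M$

We construct a quadratic function that vanishes on $\lfloor(n+1)/2\rfloor$ skew edges of a box. It has a family of balls that touch all these edges and in whose interiors the algorithm never selects a point.

### 5.1. POINTS THAT CAN BE SELECTED

Let $X=\prod_l[0,b_l]$, and let $F$ be affine in each variable separately. For $\theta\ge0$, let $\Omega_\theta$ be the set of all $x\in X$ such that, for every $l$,

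$$x_l>0\ \Rightarrow\ \partial_lF(x)\le\frac{x_l}2+\theta,\qquad x_l<b_l\ \Rightarrow\ \partial_lF(x)\ge-\frac{b_l-x_l}2-\theta.\tag{5.1}$$

These conditions define a closed set of pairs $(x,\theta)$. Every minimizer of $F$ over $X$ lies in $\Omega_0$.

**Lemma 5.1.** *For every $k\ge1$, $x^k\in\Omega_0$.*

*Proof.* Let $y$ be the projection of $x^k$ onto a facet of $X$. The minimality of $x^k$ and Lemma 3.1 (ii) give
$$F(x^k)-F(y)\le\tfrac12\big(d_k(x^k)^2-d_k(y)^2\big)\le\tfrac12\|x^k-y\|^2.$$
If the facet fixes the $l$-th coordinate, the left side equals $(x^k_l-y_l)\partial_lF(x^k)$. The cases $y_l=0$ and $y_l=b_l$ give (5.1) with $\theta=0$. □

### 5.2. CONSTRUCTION OF THE OBJECTIVE FUNCTION

**Definition 5.2.** A *configuration of order $m$* consists of

- a box $X=\prod_l[0,b_l]$ and a polynomial $F$ of degree at most two that is affine in each variable,
- edges $E_1,\ldots,E_m$ of $X$, parallel to distinct axes $l_1,\ldots,l_m$,
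- an open set $W\subset\mathbb{R}^m$, a point $w^0\in W$ and a continuous map $p:W\to X$.

With $p^0:=p(w^0)$ and $q^s:=\pi_{E_s}p^0$, these data must satisfy the following conditions.

**(C1):** The zero set $Z$ of $F$ in $X$ is a union of edges, it contains the origin and every $E_s$, and $F\ge c\operatorname{dist}(\cdot,Z)^2$ on $X$ for some $c>0$.

**(C2):** For $w\in W$, we have $p(w)_{l_s}=w_s$ for all $s$, and $p(w)$ has the same distance $R(w)$ from all the $E_s$.

**(C3):** The closed ball with center $p^0$ and radius $R_0:=R(w^0)$ meets $\Omega_0$ only in $q^1,\ldots,q^m$.

**(C4):** For each $s$, $q^s\ne0$ and $\partial_lF(q^s)\ne0$ for all $l\ne l_s$.

**Lemma 5.3.** *For each configuration there is $\theta_0>0$ with the following property. Every $x\in\Omega_{\theta_0}$ with $\|x-p^0\|\le R_0+\theta_0$ lies in $E_1\cup\cdots\cup E_m$ and satisfies $|x|_1\ge\theta_0$.*

*Proof.* Otherwise there are counterexamples for a sequence $\theta\to0$. By (C3), a subsequence converges to some $q^s$. Let $l\ne l_s$. Since $q^s$ minimizes $F$, (C4) shows that $\partial_lF(q^s)>0$ if $q^s_l=0$, and $\partial_lF(q^s)<0$ if $q^s_l=b_l$. By (5.1), all late terms of the subsequence have $x_l=q^s_l$. Hence they lie in $E_s$. They also satisfy $|x|_1\ge\theta$, because $q^s\ne0$. This is a contradiction. □

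**Lemma 5.4.** *Let $\kappa>1/2$. For every $m\ge1$ there is a configuration of order $m$ in $\mathbb{R}^{2m-1}$ with $\|\nabla^2F\|<\kappa$. For $m\ge2$, it can be chosen so that the ball in* (C3) *lies in the half-space $\{x:x_{2m-1}<b_{2m-1}/2\}$.*

*Proof.* For $m=1$, take $X=E_1=[0,1]$, $F=0$, $W=(0,1)$, $p(w)=w$ and $w^0=1/2$. Here $R(w)=0$.

Suppose that a configuration of order $m$ with $\|\nabla^2F\|<\kappa$ is given, and take $\theta_0$ from Lemma 5.3. Fix $\lambda\in(1/2,\kappa)$. Choose $\eta>0$ so that
$$\eta(R_0+1)\le\theta_0,\qquad\max\{\|\nabla^2F\|,\lambda\}+\eta\sqrt{2m-1}<\kappa.$$
For a large number $b$, to be chosen last, define
$$X^+:=X\times[0,b]\times[0,6b],\qquad F^+(x,u,v):=F(x)+\lambda uv+\eta(b-u)\sum_lx_l,$$
$$E_s^+:=E_s\times\{b\}\times\{0\}\quad(s\le m),\qquad E_{m+1}^+:=\{0\}\times\{0\}\times[0,6b].$$
By the choice of $\eta$, $\|\nabla^2F^+\|<\kappa$. We verify the four conditions.

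*Condition* (C1). The three terms of $F^+$ are nonnegative on $X^+$. Hence its zero set is
$$Z^+=\big(Z\times\{b\}\times\{0\}\big)\cup\{(0,u,v)\in X^+:uv=0\},$$
which is a union of edges. Suppose that $F^+(x,u,v)\le\varepsilon^2$ with $\varepsilon$ small. Then $\operatorname{dist}(x,Z)$, $\min\{u,v\}$ and $\min\{b-u,|x|_1\}$ are all $O(\varepsilon)$. If $|x|_1=O(\varepsilon)$, the point is within $O(\varepsilon)$ of the second part of $Z^+$. If $b-u=O(\varepsilon)$, then $v=O(\varepsilon)$, and the point is within $O(\varepsilon)$ of the first part. Since $X^+$ is bounded, (C1) follows.

*Condition* (C2). Put $T(w):=\|p(w)\|^2-R(w)^2$ and $T:=T(w^0)$. The origin lies in $\Omega_0$ and differs from each $q^s$, so $T>0$ by (C3). Define
$$p^+(w,\omega):=\Big(p(w),\ \frac{b^2+\omega^2-T(w)}{2b},\ \omega\Big).$$
Denote the middle entry by $u$. The squared distances to $E_s^+$ ($s\le m$) and to $E_{m+1}^+$ are $R(w)^2+(b-u)^2+\omega^2$ and $\|p(w)\|^2+u^2$, and these are equal.

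Take $\omega_0:=\sqrt{b^2-T}$ and put $\alpha:=T/b$. The new center is $p^+(w^0,\omega_0)=(p^0,b-\alpha,\omega_0)$, and the new radius $R_+$ satisfies

$$R_+^2=R_0^2+\alpha^2+\omega_0^2=\|p^0\|^2+(b-\alpha)^2.\tag{5.2}$$

For large $b$, the map $p^+$ sends a neighborhood of $(w^0,\omega_0)$ into $X^+$. The projections of the center onto the edges are $(q^s,b,0)$ for $s\le m$, and $(0,0,\omega_0)$.

*Condition* (C3). Let $(x,u,v)$ lie in the new closed ball and satisfy (5.1) for $F^+$ with $\theta=0$. We distinguish three cases.

(a) Let $u>0$ and $v>0$. Then $\lambda u\le v/2$ and $\lambda v-\eta|x|_1\le u/2$, so that
$$(\lambda-\tfrac12)(u+v)\le\eta|x|_1.$$
Thus $u+v$ is bounded independently of $b$, and the squared distance to the center is at least $2b^2-O(b)$. For large $b$ this exceeds $R_+^2$, so this case does not occur.

(b) Let $u=0$. For large $b$, the derivative of $F^+$ with respect to $x_l$ is $\partial_lF(x)+\eta b>b_l/2$ for every $l$. Hence $x=0$. By (5.2), the squared distance to the center is $R_+^2+(v-\omega_0)^2$. Therefore the point is $(0,0,\omega_0)$.

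(c) Let $v=0$. By (5.2),

$$\|x-p^0\|^2+(u-b+\alpha)^2\le R_0^2+\alpha^2.\tag{5.3}$$

Take $b$ so large that $\alpha<\min\{\frac12,\theta_0,\eta\theta_0\}$. Then $\|x-p^0\|\le R_0+\theta_0$ and $b-u\le R_0+1$. The derivatives of $F^+$ and $F$ with respect to $x_l$ differ by $\eta(b-u)\le\theta_0$. Hence $x$ lies in the set $\Omega_{\theta_0}$ of the old configuration. By Lemma 5.3, $x\in E_s$ for some $s$, and $|x|_1\ge\theta_0$.

In particular $\|x-p^0\|\ge R_0$, and (5.3) gives $b-u\le2\alpha$. If $u<b$, then (5.1) for the variable $u$ would give
$$\eta\theta_0\le\eta|x|_1\le\frac{b-u}2\le\alpha,$$
which is false. Hence $u=b$. Now (5.3) gives $\|x-p^0\|\le R_0$, so that $x=q^s$.

*Condition* (C4). None of the new projections is the origin. At $(q^s,b,0)$, the derivatives with respect to $x$ are those of $F$. The derivatives with respect to $u$ and $v$ are $-\eta|q^s|_1<0$ and $\lambda b>0$. At $(0,0,\omega_0)$, the derivative with respect to $x_l$ is $\partial_lF(0)+\eta b>0$, and the derivative with respect to $u$ is $\lambda\omega_0>0$.

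Finally, on the new ball we have $v\le\omega_0+R_+\le2b+\|p^0\|<3b$ for large $b$. □

For example, the function obtained in $\mathbb{R}^3$ is $F(x,u,v)=\lambda uv+\eta(b-u)x$.

### 5.3. COUNTING THE VERTICES

**Theorem 5.5.** *Let $n\ge3$, $m:=\lfloor(n+1)/2\rfloor$ and $M\le\rho<2M$. There is a box $X\subset\mathbb{R}^n$ such that, for every $z^0\in X$, some quadratic function $F$ with $\|\nabla^2F\|<M$ has the following property. Every run of Algorithm* IOA *from $z^0$, with the decomposition* (A3) *and steep cuts, satisfies*
$$|V(P_k)|\ge c\,k^{m}$$
*at every iteration $k$, where $c>0$ is independent of $k$, $\tau$ and the run. As $\tau\downarrow0$, the run has $\Theta(\tau^{-1/2})$ iterations and its last polytope has $\Theta(\tau^{-m/2})$ vertices.*

*Proof.* Take the configuration of order $m$ from Lemma 5.4. If $n$ is even, append a variable $x_n\in[0,1]$, add $x_n$ to $F$, and place the edges and the points $p(w)$ in the facet $x_n=0$. By (5.1), $\Omega_0$ lies in this facet, and (C1)–(C4) remain valid.

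The rules of the algorithm with steep cuts, and the number of vertices, are invariant under reflections of the box. Replacing $F$ by its reflection if necessary, we may assume that $z^0_{2m-1}\ge b_{2m-1}/2$. Then $x^0=z^0$ lies outside the ball in (C3). By continuity and Lemmas 5.1 and 5.3, there is an open ball $W_0\subset W$ around $w^0$, independent of the run, such that

$$\|p(w)-x^i\|\ge R(w)\qquad(w\in W_0,\ i\ge0).\tag{5.4}$$

We have $F^*=0$. Fix an iteration $k$ and put $\delta:=\sqrt{2\max\{-L_k,\tau\}}$. By (3.1),

$$d_k\le\delta\quad\text{on }Z.\tag{5.5}$$

In particular $\delta>0$.

We first bound $k$. For $1\le i<k$, (3.1) gives $r_i\ge\delta$ and $F(x^i)\le r_i^2/2$. By (C1) and (3.4), $\operatorname{dist}(z^i,Z)\le Cr_i$. Since $Z$ is a union of edges, (P) shows that at most $C/s$ indices have $s\le r_i<2s$. Summing over $s=\delta,2\delta,4\delta,\ldots$, we obtain

$$k-1\le C/\delta.\tag{5.6}$$

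We next find a vertex for each $w\in W_0$. Put $y^s:=\pi_{E_s}p(w)$ and $\xi:=\frac1m\sum_sy^s$. The linear function $t-\langle\xi,x\rangle$ attains its minimum over $P_k$ at a vertex $(\hat x,\hat t)$. The lower boundary of $P_k$ is the graph of $\frac12(\|x\|^2-d_k(x)^2)$. Hence $\hat x$ minimizes over $X$ the function
$$\psi(x):=\frac1m\sum_{s=1}^m\|x-y^s\|^2-d_k(x)^2.$$
By (5.4) and (3.2), $d_k(p(w))^2\ge R(w)^2-2\tau$, and thus $\psi(p(w))\le\delta^2$. On the other hand, for every $x\in X$, Lemma 3.1 (ii) and (5.5) give
$$\|x-y^s\|^2=\|x-\pi_{E_s}x\|^2+(x_{l_s}-w_s)^2\ge d_k(x)^2-\delta^2+(x_{l_s}-w_s)^2.$$
From $\psi(\hat x)\le\psi(p(w))$ we conclude that
$$\sum_{s=1}^m(\hat x_{l_s}-w_s)^2\le2m\delta^2.$$
Thus $W_0$ is covered by $|V(P_k)|$ balls of radius $\sqrt{2m}\,\delta$ in $\mathbb{R}^m$, and so $|V(P_k)|\ge c\delta^{-m}$. Together with (5.6), this proves the first assertion.

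At the last iteration $-L_k\le\tau$, so that $\delta=\sqrt{2\tau}$. By (5.5), the $k$ balls of radius $\delta$ around $z^0,\ldots,z^{k-1}$ cover $E_1$. Hence $k\ge c/\delta$, and (5.6) gives $k=\Theta(\tau^{-1/2})$. Finally, $P_k$ has at most $k+2n+1$ facets, so it has $O(k^m)$ vertices by [10]. □

**Corollary 5.6.** *For the problem in Theorem 5.5, the decomposition with $\rho=3M$ and steep cuts generates only $O(\tau^{-1/2})$ vertices in the whole run, as $\tau\downarrow0$.*

*Proof.* The proof of (5.6) uses only (C1) among the properties of $F$, so it is valid for this value of $\rho$. Apply Theorem 4.3 (i). □

## 6. PROBLEMS WITH INTERIOR OPTIMAL SOLUTIONS

In Theorem 5.5, both $f$ and $g$ are strongly convex, and the optimal solutions lie on the boundary of $X$. We now show that boundary solutions are necessary for such examples.

In this section we drop (A1)–(A3) and use the setting of [15]. The set $X$ is compact and is given by finitely many continuously differentiable convex constraints, which are all strict on $\operatorname{int}X\ne\emptyset$. The functions $f$ and $g$ are convex and continuously differentiable. The initial polytope is any $P_1$ with $D\subset P_1\subset\{t\le\tilde t\}$, and each cut supports $D$ at its boundary point between $(x^k,t_k)$ and a fixed $(\bar y,\bar t)\in\operatorname{int}D$. By [15, Theorems 4.4 and 4.5], every accumulation point $(\hat x,\hat t)$ of an infinite run with $\tau=0$ lies in $D$, and $\hat x$ is optimal.

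**Theorem 6.1.** *Assume that $f$ and $g$ are strongly convex, that $\nabla f$ is Lipschitz, and that every optimal solution of* (DC) *lies in $\operatorname{int}X$. Then, for each infinite run with $\tau=0$, there is a constant $C$ such that every cut removes at most $C$ vertices and creates at most $C$ vertices.*

*Proof.* All constants below are independent of the iteration indices. Put $H_k:=F-L_k$ and $\gamma_k:=f(x^k)-t_k=H_k(x^k)$. The functions $H_k$ are nonnegative on $X$ and nonincreasing in $k$. By the cited results and $L_k\le F^*$, the points $x^k$ approach the optimal set and $\gamma_k\to0$.

Let $U\subset\operatorname{int}X$ be a compact neighborhood of the optimal set. If $\nabla f$ is $\Lambda$-Lipschitz, then the convexity of $g$ gives
$$F(z+u)\le F(z)+\langle\nabla F(z),u\rangle+\tfrac\Lambda2\|u\|^2.$$
Enlarge $\Lambda$ so that $z-\nabla F(z)/\Lambda\in X$ for all $z\in U$. Taking $u=-\nabla F(z)/\Lambda$ and then $u=x-z$, we obtain

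$$\|\nabla F(z)\|^2\le2\Lambda H_k(z),\qquad H_k(x)\le C\big(H_k(z)+\|x-z\|^2\big)\qquad(z\in U,\ x\in\mathbb{R}^n).\tag{6.1}$$

Call an index *late* if it exceeds a sufficiently large fixed number. For late $j$ we have $x^j\in U$ and $\gamma_j>0$. The $j$-th cut is then $t\ge\ell_j(x)$, where $\ell_j$ is tangent to $f$ at $z^j=x^j+\theta_j(\bar y-x^j)$. The function $f(x)-t$ is convex and is Lipschitz on $P_1$, so that $c\gamma_j\le\theta_j\le\gamma_j/h$, where $h=\bar t-f(\bar y)$. Hence $z^j\in U$, and $H_j(z^j)\le C\gamma_j$ by (6.1). As in Lemma 3.2, $f(z^j)-\ell_i(z^j)\ge\theta_jh$ for late $i<j$. Therefore

$$\|z^j-z^i\|^2\ge c\gamma_j\ge cH_k(z^j)\qquad(i<j\le k,\ i\text{ late}).\tag{6.2}$$

Let $i\le k$ be late, and let $(x,t)\in P_k$ satisfy $t\le\ell_i(x)$. Then $g(x)+L_k\le\ell_i(x)$. If $\mu>0$ is a modulus of strong convexity of both $g$ and $f$, then
$$\tfrac\mu2\|x-z^i\|^2\le H_k(z^i)+\langle\nabla F(z^i),x-z^i\rangle,\qquad\tfrac\mu2\|x-z^i\|^2\le f(x)-\ell_i(x)\le H_k(x).$$
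The first inequality and (6.1) give $\|x-z^i\|^2\le CH_k(z^i)\le C\gamma_i$, so that $x\in U$. Applying (6.1) in both directions and using the second inequality, we obtain

$$\|x-z^i\|^2\le CH_k(z^i),\qquad cH_k(z^i)\le H_k(x)\le CH_k(z^i).\tag{6.3}$$

Now let $k$ be late and put $e:=H_k(z^k)$. Applying (6.3) to $(x^k,t_k)$ with $i=k$ shows that $e>0$. A vertex $(x,t)$ removed or created by the $k$-th cut lies in $P_k$ and satisfies $t\le\ell_k(x)$. If a late cut $i<k$ passes through it, then (6.3) for $i$ and for $k$ gives
$$\|z^i-z^k\|^2\le Ce,\qquad H_k(z^i)\ge ce.$$
By (6.2) and a comparison of volumes, boundedly many late indices $i<k$ have these two properties. Each removed or created vertex is determined by $n+1$ hyperplanes chosen among these cuts, the $k$-th cut, the cuts that are not late, and the facets of $P_1$. Hence the number of such vertices is bounded. The finitely many earlier iterations only change the constant. □

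## 7. CONCLUSIONS

We have determined the worst-case growth of the vertex sets for box constrained problems with an $M$-Lipschitz gradient, the decomposition $f=\frac\rho2\|x\|^2$ and steep cuts, for every $\rho\ge M$ other than $2M$. For $\rho<2M$ the order in the upper bound theorem is attained by a quadratic objective function. For $\rho>2M$ each iteration generates boundedly many vertices on average. On the problems of Section 5, passing to the looser decomposition reduces the number of vertices from order $\tau^{-\lfloor(n+1)/2\rfloor/2}$ to order $\tau^{-1/2}$.

The constants in our upper bounds grow quickly with $n$, so the results concern a fixed dimension. We have not settled the case $\rho=2M$. For radial cuts from a fixed interior point, we have neither proved the lower bound nor decided whether the logarithmic factor in Theorem 4.3 (ii) is needed. Optimal solutions on a curved boundary, which can occur in the test problems of [15], are also not covered.
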